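# Tapeless Reverse AD for Commutative Folds over Fixed-Size Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a fold whose operator is commutative and associative, on a type with $d$ real components, can be differentiated in reverse mode without a tape. The Jacobians of the operator must obey the differentiated forms of these two laws, which is automatic for differentiable operators. They may be singular.

In exact real arithmetic, our algorithm is deterministic, reads the elements twice, uses $\mathrm{poly}(d)$ memory per result, and has a time overhead bounded by an absolute constant. It also handles reduction by key. It follows that programs in a first-order array language with such reductions have gradients that are cheap in time and space simultaneously, with program-dependent constants.

The cotangents of the elements can also be computed independently of one another, from a broadcast of $O(d^2)$ words and a label of $\lceil\log_2(d+1)\rceil$ bits per element. For analytic monoids on connected open subsets of $\mathbb R^d$, this characterises commutativity: otherwise, every piecewise-smooth scheme must broadcast at least $\lfloor n/2\rfloor-1$ reals for some inputs of length $n$.

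## 1 Introduction

Reverse-mode automatic differentiation (AD) computes a gradient in time proportional to that of the original program. It pays for this in memory, because intermediate values are kept on a tape until the reverse pass needs them. The price is especially visible in data-parallel programs. A fused map and reduction can combine $n^2$ terms into $n$ results in $O(n)$ memory, while its tape has $n^2$ entries.

Smeding and Vákár [2024] make the CHAD transformation efficient in time and extend it to arrays. Their derivative of `fold` records the whole reduction tree, and they identify this record as an obstacle on vector hardware. Futhark uses two scans instead, and for reduction by key it also sorts the input [Bruun et al. 2023]. All of these rules store data proportional to the number of elements.

Better rules are known for particular operators. For a sum, the result cotangent is copied to every element. For a maximum, it goes to one element. For a product, one counts zeros and divides. The backward pass of FlashAttention is a rule of the same kind for a streaming softmax [Dao et al. 2022]. Each rule rests on an insight about its operator, and Bruun et al. propose that programmers supply such insights as annotations.

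We show that commutativity is the only insight needed. Our contributions, under the assumptions of Section 2, are:

- three lemmas that recover the cotangent of one partial result from that of a disjoint one, without assuming invertibility (Section 4.1);
- a deterministic two-pass derivative for commutative folds and reductions by key, whose memory use is independent of the number of elements and whose time overhead is an absolute constant (Sections 4.2 and 5);
- simultaneous time and space bounds, with program-dependent constants, for a first-order array language with such reductions (Section 6);
- parallel variants that compute element cotangents with neither a scan nor a sort, one of which is randomised and keeps no record per element (Sections 7.1 and 7.2);
- an error bound for inexact Jacobians that depends on their norms but not on their smallest singular values (Section 7.3);
- a proof that, for analytic monoids on connected open domains, a bounded piecewise-smooth broadcast suffices only if the operator is commutative (Section 8).

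The results concern asymptotic cost. We have not implemented the algorithms or mechanised the proofs.

## 2 Reverse AD of Folds with a Tape

**Operators.** Let $M$ be a set of values, each stored in $O(d)$ words and having tangent space $\mathbb R^d$, where $d\ge1$. Discrete components are allowed, and unused real components are padded with zeros. Let $\oplus$ be a binary operator on $M$. Write $J_1(x,y)$ and $J_2(x,y)$ for the $d\times d$ Jacobians that AD assigns to it. The operator may read further variables, which we call its environment.

We access the operator in three ways:

- an *application* returns $x\oplus y$;
- $\mathsf{back}(x,y,w)$ returns $J_1(x,y)^{\mathsf T}w$ and $J_2(x,y)^{\mathsf T}w$, and adds the environment's cotangent contribution to its accumulators;
- a *probe* is a call to $\mathsf{back}$ with those additions suppressed.

Thus $d$ probes give both Jacobians. We charge $T\ge d$ for an application and $O(T)$ for the other two calls, as ordinary reverse AD allows. Except in Section 7.3, real arithmetic, including division and tests for zero, is exact and has unit cost.

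**The two laws.** Except in Section 8, we assume the following, writing $J=J_1$.

- **(C1)** The operator $\oplus$ is commutative and associative.
- **(C2)** $J_2(x,y)=J(y,x)$ and $J(x\oplus y,z)\,J(x,y)=J(x,y\oplus z)$.

If $\oplus$ is differentiable on an open subset of $\mathbb R^d$, then (C2) follows by differentiating (C1). Many branching operators satisfy (C2) as well. One is saturated addition $\min(x+y,1)$ on $[0,1]$, with derivative zero when $x+y\ge1$.

We use the laws only on combinations of pairwise disjoint sets of input elements. This admits maximum and top-$r$ selection with ties broken by index.

**Reductions.** A *multi-reduction* takes $n$ elements, each with a key naming one of $m$ bins. It combines the elements of each non-empty bin in an unspecified order. A fold is the case $m=1$. Elements may be computed on demand, so we do not assume that they are stored.

Consider one bin, with elements $x_1,\dots,x_n$ and result cotangent $c$. For non-empty sets $A\subseteq B\subseteq[n]$, put

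$$x_A=\bigoplus_{i\in A}x_i,\qquad L_{A\to B}=J(x_A,x_{B\setminus A}),\qquad c_A=L_{A\to[n]}^{\mathsf T}\,c,$$

with $L_{A\to A}=I$. Law (C2) says that

$$L_{B\to C}\,L_{A\to B}=L_{A\to C}\qquad(A\subseteq B\subseteq C). \tag{1}$$

**The taped rule.** The rule of Smeding and Vákár stores the reduction tree and calls $\mathsf{back}$ at each inner node, from the root down. By (1), the node with leaf set $A$ receives the cotangent $c_A$, whichever tree was used. In particular, element $i$ receives $c_i:=c_{\{i\}}$.

## 3 Key Ideas

**A criterion for time and space.** A multi-reduction takes time $O(m+nT)$ and space $O(md)$. We want its derivative to take time $O(m+nT)$ with an absolute constant, and space $m\cdot\mathrm{poly}(d)$. Checkpointing does not achieve this, because a bounded number of recomputation sweeps requires $n^{\Omega(1)}$ stored states [Griewank 1992].

**Why inverses do not suffice.** In a commutative group, we can remove $x_i$ from the total and differentiate the last step of $x_i\oplus x_{[n]\setminus\{i\}}$. Bruun et al. [2023] propose lifting other operators to invertible ones on a larger type. This cannot be a general route to small summaries. An invertible lifting of maximum would let us read the largest element, remove it, and repeat. Its total would therefore determine the entire input multiset.

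**Borrowing a cotangent.** We do not need to remove anything. Take disjoint sets $A$ and $B$. Suppose that every perturbation of $x_A$ changes $x_A\oplus x_B$ in a way that some perturbation of $x_B$ could imitate. The rest of the computation cannot tell the two apart, so $c_A$ is a known linear function of $c_B$. In this case we say that $B$ *covers* $A$.

**One of $d+1$ is always covered.** A $d$-dimensional space has no room for $d+1$ parts that each contribute a direction of their own. So among $d+1$ disjoint partial results, one is covered by the others. Moreover, a set that covers $A$ still does so when it is enlarged.

**Choosing the tree.** We keep $d+1$ accumulators and always put new elements into a covered one. Every value that we overwrite is then covered by the *final* contents of the other accumulators. Its cotangent can therefore be computed from a small summary.

For multiplication of reals, $B$ covers $A$ exactly when $x_A\ne0$ or $x_B=0$. There are two accumulators, and if just one of them is zero, the algorithm extends the other. For maximum, it extends the smaller one. The algorithm finds both behaviours from the Jacobians alone.

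**Calling backpropagators in forward order.** The second pass handles successive segments of the input in their original order. This is harmless because, as Smeding and Vákár observe, the only effect of a backpropagator is commutative accumulation.

## 4 Removing the Tape

### 4.1 Step 1: Covering

For disjoint non-empty sets $A$ and $B$, abbreviate

$$X=L_{A\to A\cup B}=J(x_A,x_B),\qquad Y=L_{B\to A\cup B}=J(x_B,x_A).$$

We say that $B$ **covers** $A$ if $X=YZ$ for some $d\times d$ matrix $Z$. The empty set covers nothing. Given $x_A$ and $x_B$, we can decide this and find $Z$ using $d$ probes and $O(d^3)$ arithmetic operations.

**Lemma 1 (Recovery).** *For every matrix $Z$,*

$$c_A-Z^{\mathsf T}c_B=(X-YZ)^{\mathsf T}c_{A\cup B}.$$

*In particular, every solution of $X=YZ$ gives $c_A=Z^{\mathsf T}c_B$.*

*Proof.* By (1), $c_A=X^{\mathsf T}c_{A\cup B}$ and $c_B=Y^{\mathsf T}c_{A\cup B}$. ∎

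**Lemma 2 (Enlargement).** *Let $B'\supseteq B$ be disjoint from $A$, and let $X',Y'$ be the matrices for the pair $A,B'$. For every $Z$, the matrix $Z'=L_{B\to B'}Z$ satisfies*

$$X'-Y'Z'=L_{A\cup B\to A\cup B'}(X-YZ).$$

*In particular, if $B$ covers $A$, then so does $B'$.*

*Proof.* Write $L=L_{A\cup B\to A\cup B'}$. By (1), $X'=LX$ and $Y'L_{B\to B'}=L_{B\to A\cup B'}=LY$. ∎

Let $K\ge1$ bound the spectral norms of all the matrices $L_{A\to B}$. We need $K$ only in Section 7.3.

**Lemma 3 (Pigeonhole).** *In any family of pairwise disjoint non-empty sets, all but at most $d$ members are covered by the union of the others. Each of these coverings has a solution with Frobenius norm $\|Z\|_F\le d^{3/2}K$.*

*Proof.* Let the members be $A_1,\dots,A_t$, with union $S$. We may assume $t>d$.

The columns of all the matrices $L_{A_j\to S}$ span a space of some dimension $r\le d$. Choose $r$ of these columns whose determinant, in a fixed basis of that space, has the largest absolute value. By Cramer's rule, every column is a combination of the chosen ones with coefficients in $[-1,1]$. If $r=0$, all columns are zero and we choose none.

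The chosen columns come from at most $d$ members. Let $A=A_i$ be any other member, and put $B=S\setminus A$. There are matrices $Z_j$ such that

$$X=\sum_{j\ne i}L_{A_j\to S}Z_j=Y\sum_{j\ne i}L_{A_j\to B}Z_j,$$

where the second equality is (1). Call the last sum $Z$. Each column of $Z$ combines at most $d$ vectors of norm at most $K$, with coefficients in $[-1,1]$. Hence $\|Z\|_F\le d^{3/2}K$. ∎

### 4.2 Step 2: Extend Only Covered Accumulators

Fix $k\ge1$. Cut the elements of a bin, in order of arrival, into *segments* of length $k$, of which the last may be shorter. Longer segments make the linear algebra less frequent.

Each bin has accumulators numbered $0,\dots,d$. An accumulator stores a value $x_A$, but not the set $A$. The first pass is as follows.

```
for each segment, in order:
    if some accumulator is unused: a := the first unused one
    else: a := the first accumulator covered by the union of the other d
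    fold the segment into accumulator a, from left to right
    last[a] := the number of this segment
combine the used accumulators, keeping the intermediate values
```

We call an execution of the `else` branch a *search*. Every search succeeds by Lemma 3.

Let $C_a$ be the final set of elements in accumulator $a$, and let $B_a=[n]\setminus C_a$. Once $c$ is known, we call $\mathsf{back}$ along the final combination, which gives each $c_{C_a}$. If there was any search, we also compute, for every $a$,

$$x_{B_a}=\bigoplus_{a'\ne a}x_{C_{a'}},\qquad c_{B_a}=J(x_{B_a},x_{C_a})^{\mathsf T}c. \tag{2}$$

The second pass starts with fresh accumulators.

```
for each segment, in order:
    choose and update accumulator a as in the first pass,
        keeping the intermediate values of this segment
    let x_A be the new value of accumulator a
    if this is segment last[a]: w := c_{C_a}
    else: solve J(x_A, x_{B_a}) = J(x_{B_a}, x_A) Z
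          w := transpose(Z) c_{B_a}
    call back through this segment, starting from w,
        and emit the cotangents of its elements
```

The cotangent that emerges for the accumulator's previous value is discarded, since the segment that produced that value has already been handled.

For a multi-reduction, the bins run these passes side by side. In the second pass, each bin buffers the values and indices of its unfinished segment.

## 5 Correctness and Complexity Proof

**Theorem 4.** *Assume (C1), (C2) and exact arithmetic. The algorithm of Section 4.2 is deterministic and reads the $n$ elements twice, in the same order. Its first pass computes the multi-reduction. Given the result cotangents, it then makes exactly the $\mathsf{back}$ calls of the taped rule for some reduction tree of each bin, and emits every element's cotangent. In total it uses:*

- *$2n+O(d^2n/k)$ applications;*
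- *at most $n$ calls to $\mathsf{back}$, and $O(d^2n/k)$ probes;*
- *$O(m+nd+d^4n/k)$ other operations;*
- *$O(m(d^2+kd))$ words, besides the scratch space of one operator call.*

*With $k=d^4$, it takes time $O(m+nT)$ and space $O(md^5)$, with absolute constants.*

*Proof.* **Correctness.** Fix a bin. The first pass builds a tree consisting of one chain per used accumulator and a final combination. By (C1), its root has the right value. The second pass makes the same choices and reproduces the same chains.

We claim that $w=c_A$ for every segment. For the last segment of accumulator $a$, this holds because $A=C_a$.

For any other segment, a later search selects accumulator $a$ while it still holds $x_A$. At that moment, $A$ is covered by the union of the other accumulators. Elements never move between accumulators, so this union is contained in $B_a$. By Lemma 2, $B_a$ covers $A$. The linear system is therefore solvable, and Lemma 1 gives $w=c_A$.

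Each inner node belongs to exactly one segment or to the final combination. By the claim and (1), it receives exactly one $\mathsf{back}$ call, with the cotangent that the taped rule would use. The same argument gives the cotangents of the leaves. The additions to the environment commute, so their order does not matter.

**Cost.** A bin with $n'$ elements makes

$$\max\bigl(0,\lceil n'/k\rceil-d-1\bigr)\le n'/k$$

searches per pass. A search forms $d+1$ complementary values and performs at most $d+1$ covering tests. This takes $O(d^2)$ applications, $O(d^2)$ probes and $O(d^4)$ other operations.

The number of systems solved for $w$ equals the number of searches in one pass. Computing (2) fits within the bound for one search and happens only in bins that have a search.

All remaining work is on the tree itself. It consists of at most $n'$ applications per pass, $n'-1$ calls to $\mathsf{back}$, and $O(n'd)$ bookkeeping. An empty bin costs $O(1)$.

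**Space.** A bin stores $O(d)$ values, cotangents and counters, together with one segment. A covering test needs $O(d^2)$ words, which are reused. ∎

The theorem includes the cotangent of the operator's environment. It needs no further law for this, because it differentiates one actual, permitted reduction order.

## 6 Array Programs

We now lift Theorem 4 to whole programs. Take the first-order language of Smeding and Vákár, with products, sums, `let`, `case` and primitive real operations. Add integers and three constructs:

$$a\,!\,s\qquad\quad \mathbf{let}\ a=\mathrm{build}\ n\ (i.\,s)\ \mathbf{in}\ t\qquad\quad \mathbf{let}\ a=\mathrm{hist}\ (\oplus)\ m\ n\ (i.\,s)\ \mathbf{in}\ t.$$

Here $m$ and $n$ are integer variables. Arrays occur only as inputs or as names bound by these constructs. All terms and array elements have array-free types. The constructs may be nested freely in $s$ and $t$.

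In $\mathrm{hist}$, the body $s$ computes the key and value of element $i$. The array $a$ holds the $m$ results, with a special value for empty bins. The $n$ elements are not stored. The operator contains no $\mathrm{build}$ or $\mathrm{hist}$, but it may read variables and index arrays in scope. We assume that it satisfies (C1) and (C2) whenever it is used.

Let $\mathrm{time}(t)$ count the steps of sequential evaluation on a given input. Let $\mathrm{space}(t)$ be the peak number of cells in let-bound arrays. An array occupies its cells from the start of its construction to the end of its scope.

**Theorem 5.** *For every such program $t$, there are a constant $C_t$ and a deterministic program that adds the reverse derivative of $t$, for some permitted reduction orders, to accumulators shaped like the inputs. In exact arithmetic, on every input where $t$ is defined, it takes time at most $C_t\cdot\mathrm{time}(t)$ and workspace at most $C_t\cdot(1+\mathrm{space}(t))$.*

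*Proof.* We define a procedure $\mathcal B[t](w)$ that propagates the cotangent $w$ to the accumulators of the free variables of $t$. It obtains primal values by ordinary evaluation, in the manner of Schenck et al. [2022].

- For a variable or an array lookup, add $w$ to the corresponding accumulator. For a literal or a discrete result, do nothing.
- For a constructor, projection or primitive operation, evaluate the arguments, apply the transposed derivative to $w$, and call $\mathcal B$ on the arguments.
- For $\mathbf{let}\ x=s\ \mathbf{in}\ t$, evaluate $s$ and allocate a zero accumulator $\bar x$. Run $\mathcal B[t](w)$ and then $\mathcal B[s](\bar x)$. Treat `case` in the same way, using the branch taken.
- For $\mathrm{build}$, construct $a$ and a zero array $\bar a$. Run $\mathcal B[t](w)$, and then $\mathcal B[s](\bar a[i])$ for each $i$.
- For $\mathrm{hist}$, construct $a$ by the first pass of Theorem 4 with $k=1$, and allocate a zero array $\bar a$. Run $\mathcal B[t](w)$. Then run the second pass with result cotangents $\bar a$, evaluating $s$ again for each $i$ and passing the emitted cotangent to $\mathcal B[s]$.

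In the last rule, $\mathsf{back}$ is $\mathcal B$ applied to the operator's body. It takes constant time, since that body contains no loops. The procedure $\mathcal B$ never changes a primal value, so the second pass sees the same elements as the first. Correctness follows by structural induction from the chain rule and Theorem 4.

For time, each rule evaluates each dynamic instance of an immediate subterm at most twice and calls $\mathcal B$ on it at most once. Its other work is at most a constant $C$ times the construct's own work, where $C$ depends on the types and operators in $t$. If $t$ has syntactic height $h$, induction gives the bound $(C+2)\,h\cdot\mathrm{time}(t)$.

For space, an array rule holds a constant number of words per cell of $a$ while it processes $s$ or $t$. Ordinary evaluation holds those cells during both subterms. Induction therefore bounds array storage by a constant times $\mathrm{space}(t)$. The language has no recursion, so all other storage is bounded in terms of the program text. ∎

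For example, a program that combines $n^2$ pairwise interactions into $n$ bins has a gradient in $O(n^2)$ time and $O(n)$ space, for any operator satisfying these assumptions.

## 7 Parallelism and Inexact Arithmetic

Theorem 4 parallelises directly for a single fold. Give each of $P\le n$ processors a chunk, and combine the $P$ results by a balanced, taped tree. Reversing that tree supplies the cotangent of each chunk, after which the second passes run independently. With unit-cost concurrent accumulation, this has work $O(nT)$, span $O((n/P+\log P)T)$ and space $O(Pd^5)$, besides operator scratch space.

A parallel multi-reduction is harder, because elements may reach a bin in an order that cannot be replayed. The next two results need no replay. They compute the cotangents of the elements only, so they are intended for operators whose environment is not differentiated.

### 7.1 The Reverse Pass as a Broadcast

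**Theorem 6.** *Assume (C1), (C2) and exact arithmetic. One deterministic pass over the elements, in any order, computes the multi-reduction and gives each element a colour in $\{0,\dots,d\}$. Given its result cotangent, each bin then produces a summary of $O(d^2)$ words. Each $c_i$ is computed from $i$, $x_i$, its colour and its bin's summary alone. The total time is $O(md+n(d^2T+d^4))$.*

*Proof.* Give each bin $d+1$ slots and $d+1$ buckets. A slot holds one element and its index, and a bucket holds a partial result.

A new element takes an empty slot if there is one. Otherwise, Lemma 3 supplies an occupant covered by the other $d$ occupants. If this occupant is in slot $a$, fold it into bucket $a$ and give the slot to the new element. An element's colour is the number of its slot.

Let $C_a$ be the set of all elements of colour $a$, and let $B_a=[n]\setminus C_a$. At the end of the pass, the buckets and remaining occupants partition the bin. They determine the result, the values (2) when $B_a$ is non-empty, and the cotangents of the remaining occupants. The summary lists the values (2), together with those occupants' indices and cotangents.

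An element that is not listed was evicted from some slot $a$. At that moment it was covered by elements of other colours. By Lemma 2, it is covered by $B_a$, so Lemma 1 recovers its cotangent from the summary.

Each insertion and each recovery costs at most one search, as counted in Theorem 4. The same bound applies to finishing a non-empty bin. ∎

### 7.2 Removing the Labels

Colours can instead be chosen in advance. Let $b$ be the least power of two greater than $d$, and let $h$ map element indices to $\{0,\dots,b-1\}$.

The first pass is an ordinary multi-reduction with the same operator and with keys $(\text{key}_i,h(i))$. Define $C_a$ and $B_a$ from these colours. Compute (2) whenever both sets are non-empty.

In the second pass, each element $i$ tests whether $B_{h(i)}$ covers it. If so, it recovers $c_i$ by Lemma 1. Otherwise it is *exceptional* and is retained. The same pass reduces the non-exceptional elements of each bin to one value. Finally, the taped rule, run with probes on that value and the exceptional elements, supplies the missing cotangents.

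Both passes may process the elements in any order. The answer is correct for every $h$, so only the number of retained elements is at issue.

**Theorem 7.** *Assume (C1) and (C2), and fix the input. If the colours are uniform and independent, each bin has at most $d+1$ exceptional elements in expectation. If they are uniform and $(4d+1)$-wise independent, each bin has $O(d^2)$ in expectation.*

The second case needs a seed of only $O(d)$ words. Take a random polynomial of degree at most $4d$ over a sufficiently large binary field, and keep $\log_2 b$ bits of its value [Wegman and Carter 1981]. The expected workspace is then $O(md^3)$.

*Proof.* **Independent colours.** This is the sampling argument of Gärtner and Welzl [2001]. Put $\rho=1-1/b$, and let $S$ contain each element of the bin independently with probability $\rho$. The set $B_{h(i)}$ has the same distribution as $S\setminus\{i\}$. Hence

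$$\Pr[i\text{ is exceptional}]=\rho^{-1}\Pr\bigl[i\in S\text{ and }S\setminus\{i\}\text{ does not cover }\{i\}\bigr].$$

Sum over $i$ and apply Lemma 3 to the singletons of $S$. The total is at most $d/\rho\le d+1$.

**Limited independence.** Call a $d$-element set that covers $\{i\}$ a *witness* for $i$. Let $\nu(i)$ be the largest number of pairwise disjoint witnesses for $i$. We claim that, for every integer $t\ge0$,

$$\#\{i:\nu(i)\le t\}\le d(2dt+1). \tag{3}$$

Let $U$ be the set on the left. For $i\in U$, let $H_i$ be the union of a largest disjoint family of witnesses. It has at most $dt$ elements and meets every witness for $i$.

Form a graph on $U$ by joining each $i$ to the elements of $H_i\cap U$. Every subgraph has average degree at most $2dt$. The graph is therefore $(2dt+1)$-colourable and has an independent set of size at least $|U|/(2dt+1)$.

An independent set cannot have $d+1$ elements. By Lemma 3, one of them, say $i$, would have the other $d$ as a witness, and this witness would miss $H_i$. This proves (3).

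Now fix $i$ with $\nu=\nu(i)\ge1$, and condition on $h(i)$. Each of its $\nu$ disjoint witnesses avoids the colour $h(i)$ with probability

$$\pi=(1-1/b)^d\ge 1/e.$$

These events are four-wise independent. If any of them occurs, $i$ is not exceptional, by Lemma 2. The number $N$ that occur satisfies

$$\mathbb E(N-\pi\nu)^4\le \nu/4+3\nu^2/16\le\nu^2,$$

so $\Pr[N=0]\le e^4/\nu^2$.

By (3), at most $d$ elements have $\nu(i)=0$, and $O(d^2\,2^j)$ elements have $2^j\le\nu(i)<2^{j+1}$. The expected number of exceptional elements is thus at most $d+\sum_{j\ge0}O(d^2\,2^j4^{-j})=O(d^2)$. ∎

### 7.3 Inexact Jacobians

Exact rank tests are unsuitable for approximate data. The norm bound in Lemma 3 lets us replace them by regularised least squares.

Suppose that $\|c\|\le1$. Suppose also that every computed $\tilde X$, $\tilde Y$ and $\tilde c_B$ is within $\delta>0$ of its exact value, in Frobenius or Euclidean norm, and that repeated computations give the same results. For a pair $A,B$, define

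$$f(Z)=\|X-YZ\|_F+\delta\|Z\|_F,\qquad \mu(A,B)=\min_Z f(Z).$$

Define $\tilde f$ in the same way from $\tilde X$ and $\tilde Y$. Compute a matrix $\tilde Z$ with $\tilde f(\tilde Z)\le2\min\tilde f$. Ridge regression achieves the factor $\sqrt2$ in $O(d^3)$ operations. Call $\tilde f(\tilde Z)$ the *score* of the pair, and put $\kappa=d^{3/2}K$.

We modify the algorithms in three ways:

- A search chooses the accumulator or occupant with the least score against the union of the others.
- In Section 7.2, an element counts as covered if its score is at most $54K\kappa\delta$. This requires knowing the bound $K$.
- A recovered cotangent is $\tilde Z^{\mathsf T}\tilde c_B$.

**Theorem 8.** *Under these assumptions, every cotangent recovered in this way has error at most $109\,d^{3/2}K^3\delta$. The bounds of Theorem 7 still hold.*

*Proof.* The residuals in $f(Z)$ and $\tilde f(Z)$ differ by at most $\delta(1+\|Z\|_F)$. Hence $\tilde f\le2f+\delta$ and $f\le2\tilde f+\delta$, which gives

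$$\text{score}\le4\mu+2\delta,\qquad \mu\le f(\tilde Z)\le2\cdot\text{score}+\delta. \tag{4}$$

Lemma 1 and $\|c_{A\cup B}\|\le K$ give

$$\|c_A-\tilde Z^{\mathsf T}\tilde c_B\|\le K\|X-Y\tilde Z\|_F+\delta\|\tilde Z\|_F\le K(2\cdot\text{score}+\delta). \tag{5}$$

By Lemma 2, enlarging $B$ multiplies $\mu$ by at most $K$.

In a search, Lemma 3 supplies a candidate with $\mu\le\kappa\delta$. By (4), the chosen candidate has score at most $6\kappa\delta$, and hence $\mu\le13\kappa\delta$. Against the final set $B_a$, it has $\mu\le13K\kappa\delta$, and hence score at most $54K\kappa\delta$. In Section 7.2, the same score bound holds by the acceptance test. In both cases, (5) gives error at most $109K^2\kappa\delta$.

Finally, repeat the proof of Theorem 7 with "$B$ covers $A$" replaced by "$\mu(A,B)\le\kappa\delta$". Lemma 3 holds for this relation. If a subset of $B_{h(i)}$ is related to $\{i\}$ in this way, then the score against $B_{h(i)}$ is at most $6K\kappa\delta$, so $i$ is accepted. These are the only properties that the proof used. ∎

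Each recovery starts from the summary, so errors in recovered cotangents do not feed into later recoveries. For maximum, log-sum-exp and saturated addition, one can take $K=1$. The theorem does not bound the rounding error $\delta$ of the underlying computation, which may depend on $n$.

## 8 Non-Commutative Folds

We now ask whether associativity alone could give Theorem 6. Fix a result cotangent $c$, and let

$$F(x_1,\dots,x_n)=c\cdot(x_1\oplus\cdots\oplus x_n).$$

A *broadcast scheme* computes, from the whole input, some discrete data $\tau$ and a vector $\sigma\in\mathbb R^s$. It must return

$$\nabla_{x_i}F=G_i(x_i,\tau,\sigma)\qquad\text{for every }i.$$

The discrete data may be arbitrarily long, so it can include labels for all elements.

We require the scheme to be *piecewise smooth*. This means that the inputs are divided into countably many measurable pieces. On each piece, $\tau$ and $s$ are constant, while $\sigma$ and each $G_i$ agree with $C^1$ functions defined on open sets containing the relevant arguments.

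A terminating program built from smooth primitives and comparisons has this form, with one piece per execution path. The definition also covers any sequence of maps and reductions in which elements learn about each other only through broadcast results. In that case, $s$ is the total number of reals broadcast.

**Theorem 9.** *Let $M\subseteq\mathbb R^d$ be open and connected. Let $\oplus$ be a real-analytic, associative operator on $M$ with an identity element.*

1. *If $\oplus$ is commutative, then for every $c$ and $n$ there is a piecewise-smooth broadcast scheme with $s=O(d^2)$.*
2. *Otherwise there is a cotangent $c$ with the following property. For every $n\ge2$, there is a non-empty open set of inputs on which every piecewise-smooth broadcast scheme has $s\ge\lfloor n/2\rfloor-1$ almost everywhere.*

*Proof.* Part 1 is Theorem 6.

For part 2, translate coordinates so that the identity is $0$. Since $x\oplus0=x$ and $0\oplus y=y$, there is a bilinear map $\beta$ with

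$$x\oplus y=x+y+\beta(x,y)+\text{terms of order at least three}.$$

By the implicit function theorem, $\oplus$ is a local analytic group near $0$. Its Lie bracket is $\beta(u,v)-\beta(v,u)$. A local analytic group with zero bracket is commutative near the identity, by the Campbell–Hausdorff formula [Serre 1965]. The identity $x\oplus y=y\oplus x$ would then extend analytically to the connected set $M\times M$.

Since $\oplus$ is not commutative, there are therefore $u$, $v$ and $c$ such that

$$\alpha=c\cdot\beta(u,v)\quad\text{differs from}\quad\alpha'=c\cdot\beta(v,u).$$

The quadratic part of $F$ at the origin is $\sum_{i<j}c\cdot\beta(x_i,x_j)$.

Put $q=\lfloor n/2\rfloor$. Let $H(x)$ be the $q\times q$ matrix whose $(i,j)$ entry is the derivative of $u\cdot\nabla_{x_{2i-1}}F$ with respect to $x_{2j}$ in direction $v$. Then $H(0)$ has entry $\alpha$ when $i\le j$ and entry $\alpha'$ when $i>j$. It is the sum of a constant matrix and an invertible triangular matrix, so its rank is at least $q-1$. By continuity, the same bound holds on an open neighbourhood $U$ of the origin.

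Now consider one piece of a scheme. On it, $u\cdot\nabla_{x_{2i-1}}F$ agrees with a $C^1$ function of $x_{2i-1}$ and $\sigma(x)$.

Two $C^1$ functions have equal derivatives at almost every point where they agree. Indeed, the points where their difference vanishes but its derivative does not form a hypersurface, which has measure zero.

So, almost everywhere on the piece, the chain rule factors $H(x)$ through $\mathbb R^s$. Thus $s\ge q-1$ almost everywhere on the part of the piece that lies in $U$. There are only countably many pieces, which completes the proof. ∎

Part 2 applies, for example, to multiplication of $2\times2$ matrices and to composition of affine maps. Their derivatives cannot be expressed by a bounded number of fixed-size reductions and broadcasts together with maps. Some further communication, such as a scan, is necessary.

## 9 Related Work

**Derivatives of reductions.** Our starting point is the fold rule of Smeding and Vákár [2024], together with their observation that backpropagators only accumulate. Paszke et al. [2021] and Schenck et al. [2022] express such derivatives using standard array combinators. These general rules need only associativity, and they use storage linear in the number of elements.

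The closest work is that of Bruun et al. [2023]. They give the general sorting-based rule for reduction by key, special rules for common operators, and a proposal for user-supplied invertible liftings. Theorems 4, 6 and 7 remove the need for both sorting and annotations under (C1) and (C2). Hand-derived backward passes such as that of Dao et al. [2022] remain cheaper for their own operators, since they solve no linear systems.

**Reverse AD in small memory.** Griewank [1992] obtains logarithmic overhead in both time and space by checkpointing a fixed computation. Theorem 4 has constant overheads for fixed $d$ because it chooses the computation tree and uses linear relations between cotangents. Its segments are one level of ordinary checkpointing.

Path replay backpropagation [Vicini et al. 2021] and Moonwalk [Krylov et al. 2024] reconstruct cotangents during a forward replay by inverting Jacobians. The idea of such a replay comes from this line of work. Moonwalk stores extra cotangent information for layers whose Jacobians are not surjective. Pearlmutter and Siskind [2026] compute affine preimages through Jacobian products that need not be invertible. Our recovery step instead uses a disjoint part of the reduction, and Lemma 3 ensures that a suitable part can always be arranged.

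**Proof techniques.** The maximal-determinant basis in Lemma 3 is classical and appears as a barycentric spanner in Awerbuch and Kleinberg [2008]. The first half of Theorem 7 adapts the sampling lemma of Gärtner and Welzl [2001], which abstracts an argument of Clarkson [1995]. Bounding real-valued communication by the rank of mixed second derivatives, as in Theorem 9, is due to Abelson [1980].
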